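# Heterogeneous Time Constants in Feedforward Spiking Neural Networks: An Exponential Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedforward spiking neural networks (SNN) often perform better when their neurons have different dynamics. It has remained unclear whether this reflects a gain in expressive power, or whether a slightly larger homogeneous network could compute the same thing. We prove that the gain is real for leaky integrate-and-fire neurons with hard reset and no refractory period. We exhibit one neuron with time constant $\tau$ and a random input on which every feedforward SNN lacking that time constant needs $\tau^{\Omega(1)}$ neurons to locate the output spikes, even to within a small constant fraction of $\tau$ and even 1% of the time. The bound is unconditional. It allows any depth, any skip-layer connections, exact real arithmetic, a faster clock, and time constants that differ from $\tau$ by a vanishing fraction. For $\tau=2^b$, the task takes one neuron with the right time constant. With a wrong one, it takes $O(b^2)$ neurons if recurrence is allowed and $2^{\Theta(b)}$ if it is not. Consequently, $k$ time constants can be exponentially more efficient than any $k-1$.

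## 1 Introduction

A leaky integrate-and-fire (LIF) neuron keeps a trace of its past in its membrane potential, so a network of such neurons can process sequences without recurrent connections. She, Dash & Mukhopadhyay (2022) proposed two principles for designing these networks: give the neurons different dynamics, and add skip-layer connections. They supported both by counting *memory pathways*, the routes along which spikes can travel.

A count of pathways does not produce a task on which homogeneous networks fail, and there is reason to doubt that one exists. LIF neurons with any time constant can act as logic gates and delay elements. A homogeneous network can therefore do arithmetic on its input and send a carefully corrected current into a later neuron. One might expect a small circuit of this kind to compensate for a slightly wrong leak.

We show that no small feedforward circuit can do so. Our contributions are:

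- We prove that a feedforward SNN with at most $\tau^{1/21}$ neurons cannot track a certain neuron with time constant $\tau$, unless one of its own time constants matches $\tau$ to relative error $\tau^{-1/21}$ (Theorem 1).
- We deduce a strict hierarchy in the number of distinct time constants (Corollary 1).
- We show that the feedforward cost of a missing time constant is $\tau^{\Theta(1)}$, which is exponential in the bit length of the target's parameters. Recurrence reduces it to $O(\log^2\tau)$ (Theorem 2).

The results are asymptotic in $\tau$, and the constants and exponents are not optimized.

## 2 Related Work

The benefit of heterogeneous time constants is well documented empirically (Perez-Nieves et al., 2021). The closest theoretical works are the pathway count of She et al. (2022) and the mean-field analysis of Chakraborty & Mukhopadhyay (2023), who compare the memory capacities of heterogeneous and homogeneous recurrent SNN. Neither bounds the size that a homogeneous network needs for a given task. Hundrieser et al. (2025) prove universal representation of a class of spike train functions with one common time constant, with size lower bounds obtained by counting functions. Other studies concern static inputs (Nguyen et al., 2025), single-spike versus multi-spike neurons (Dold & Petersen, 2026), and constraints imposed by connectivity (Ramaswamy & Banerjee, 2014). We know of no earlier unbounded size separation between LIF networks that differ only in their available time constants.

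Several ingredients of our proof have precedents. Monotone firing maps are classical (Keener et al., 1981; Brette, 2004). Yang (2026) describes hard-reset dynamics through running records and bounds the number of pieces of the state map. Lemma 1(i), (ii) and our counting of spike trains are versions of these facts. Our task is a form of pointer chasing (Nisan & Wigderson, 1993) through coalescing random walks (Arratia, 1979). Lemma 3 follows the idea that threshold comparisons have short one-way protocols under product distributions (Kremer et al., 1999).

Pointer-chasing lower bounds do not give our result, because they rest on limited memory alone. Here a single neuron has enough memory to solve the task, and the proof must distinguish it from a neuron with a slightly different leak.

## 3 Separation Theory of Feedforward SNN

### 3.1 Definitions and Notations

Input spikes arrive in *ticks*, and tick $t$ occupies the time interval $(t-1,t]$. A network may make $m\ge1$ update *steps* per tick, at the times $t\in\frac1m\mathbb Z$.

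**Definition 1** *Feedforward SNN.* The network has neurons $1,\dots,N$ with time constants $\tau_j\in(0,\infty]$ and a fixed initial state. The current $I_j(t)$ is an arbitrary real function of $t$, of the input spikes of the present tick, and of the spikes of neurons $1,\dots,j-1$ at steps $t$ and $t-1/m$.

This includes weighted sums with biases, all skip-layer connections, and synapses with zero or one step of delay. Longer delays can be built from relay neurons.

**Definition 2** *Tracking Accuracy.* Consider a target neuron with time constant $\tau$, observed over $D$ *frames* $(dL,(d+1)L]$, $0\le d<D$. Let $t_d$ be its first spike time in frame $d$. An estimate $\hat t_d$ is any function of the spikes of the input lines and of all network neurons during $(dL,DL]$. The accuracy at tolerance $\alpha$ is

$$\operatorname{acc}(\alpha)=\frac1D\sum_{d<D}\Pr\big(|\hat t_d-t_d|\le\alpha\tau\big).$$

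For example, $\hat t_d$ can be the first spike of an output neuron in the frame. Late answers and population codes are also allowed.

**Notations** Throughout, $\tau$ is a large integer and $E(t)=e^{t/\tau}$. Asymptotic notation refers to $\tau\to\infty$ and is uniform over networks. We set

$$R=\lfloor(\tau/10^5)^{1/20}\rfloor,\quad n=R^{20},\quad h=R^{14},\quad L=\lceil3\tau\ln\tau\rceil,\quad D=n^2,\quad \sigma=10^{-6}.$$

The numbers $1,\dots,n$ are called *positions*, and $\langle p\rangle$ is the position nearest to the integer $p$. Positions are divided into *cells* of $h$ consecutive positions.

### 3.2 Modeling of Spiking Neuron

At each step, a neuron with time constant $\tau'$ computes

$$\tilde V(t)=e^{-1/(m\tau')}\,V(t-1/m)+I(t).\tag{1}$$

If $\tilde V(t)\ge1$, it fires and $V(t)=0$. Otherwise $V(t)=\tilde V(t)$. Other thresholds, reset potentials, resting potentials and resistances reduce to (1) by an affine change of potential and current. The *state* of a neuron is its potential together with its present spike indicator.

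Put $E'(t)=e^{t/\tau'}$. Define the *sweep* $S$ and the *level* $\ell$ by

$$S(t)=1-E'(t)+\sum_{0<s\le t}E'(s)I(s),\qquad \ell(t)=S(t)+E'(t)\,(1-V(t)).\tag{2}$$

The sweep depends only on the currents. Given the currents and a time $t_0$, let $T_k(\ell)$ be the $k$-th spike time after $t_0$ of the trajectory with level $\ell$ at $t_0$, or $\infty$ if there is none.

**Lemma 1** *(i) The neuron fires at $t$ exactly when $S(t)$ is at least its previous level. The level then becomes $S(t)+E'(t)$, and otherwise it is unchanged.*

*(ii) $T_1$ is nondecreasing, and $T_{k+1}=F\circ T_k$ for a nondecreasing map $F$ that depends only on $t_0$ and the currents.*

*(iii) Let $\ell_1,\dots,\ell_r$ lie in an interval of length $E'(t_0)$, with $\ell_1\le\ell_r$. Suppose the trajectory from $\ell_a$ fires at $s_a$, where $t_0<s_1<\dots<s_r$, and the trajectory from $\ell_1$ is silent in $(s_1,s_r]$. Then $\ell_1<\dots<\ell_r$, and there is one $k$ with $s_a=T_k(\ell_a)$ for all $a$.*

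The proof is in Appendix A.

### 3.3 Separation Theorem of Feedforward SNN

We first describe the task. An initial tick selects a uniform position $p_0$. The input of each frame is then generated from fresh independent variables:

- a shift $\theta_c$ for each cell $c$, uniform in $\{0,\dots,32h-1\}$;
- fair bits $x_1,\dots,x_n$ and $y_1,\dots,y_{100n}$;
- a bit $\zeta$ with mean $1/4$.

**Lemma 2** *There is an encoding of these variables on $O(\log\tau)$ input lines, and a target neuron with time constant $\tau$, $m=1$ and $O(\log\tau)$-bit weights, with the following behavior. The target fires three times per frame. Its first spike in frame $d$ satisfies $|t_d-dL-40p_d|\le40h$, where*

$$p_{d+1}=\langle p_d+\xi_{p_d}-\zeta\rangle,\qquad \xi_p=x_p\,y_{k(p)}.\tag{3}$$

*Here $k(\cdot)$ is an increasing map determined by $\theta$. Each $p_d$ is uniform.*

*Proof Sketch.* (Construction and formal proof in Appendix A) The level of the target stores $p$. Its first spike reads $x_p$, at a time displaced by the shift of the cell of $p$. Its second spike reads $y_{k(p)}$, and its third stores the new position.

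From now on, the target and its input are those constructed in Appendix A. They depend only on $\tau$.

**Theorem 1** *There is an absolute constant $C$ with the following property. If a feedforward SNN satisfies*

$$N,m\le\tau^{1/21}\qquad\text{and}\qquad|\tau/\tau_j-1|\ge\tau^{-1/21}\ \text{ for every } j,\tag{4}$$

*then all estimates satisfy $\operatorname{acc}(\alpha)\le C\sqrt\alpha+o(1)$ for every $\alpha>0$.*

In particular, for a small absolute constant $\alpha$, the network misses the spike by more than $\alpha\tau$ in at least 99% of the frames on average.

*Proof Sketch.* (Formal proof in Appendix B) By Lemma 4 below, neuron $j$ can follow the move (3) only on a small set of positions, and this set is determined by the earlier neurons. If they do not know the position, the set rarely contains it. Uncertainty then accumulates from frame to frame, so the first $j$ neurons do not know the position either.

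**Corollary 1** *Consider a layer of $k$ targets with independent inputs and time constants $\tau\le\tau^{(1)}<\dots<\tau^{(k)}$, whose successive ratios are at least $1+3\tau^{-1/21}$. Every feedforward SNN with $N,m\le\tau^{1/21}$ and fewer than $k$ distinct time constants has $\operatorname{acc}(\alpha)\le C\sqrt\alpha+o(1)$ for at least one target.*

*Proof.* A value $\tau'$ satisfies $|\tau^{(i)}/\tau'-1|<\tau^{-1/21}$ for at most one $i$, so (4) holds for some target. Condition on the inputs of the other targets. They become fixed functions of time, which Definition 1 permits, and Theorem 1 applies. ∎

**Theorem 2** *For every $\tau'\in(0,\infty]$, the spikes of the target are reproduced exactly by a feedforward SNN with $O(\tau^3\log^3\tau)$ neurons, all with time constant $\tau'$. With recurrent connections, $O(\log^2\tau)$ such neurons suffice. Both networks have $m=1$ and affine currents.*

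*Proof Sketch.* (Formal proof in Appendix C) A Boolean circuit performs one tick of (1) in fixed-point arithmetic. The recurrent network reuses it, and the feedforward network unrolls it.

### 3.4 Network Structure and Memory Pathways

A real potential can encode the entire past. We first show that only $O(\log\tau)$ bits of it matter for future spikes.

**Lemma 3** *Let $N,m\le\tau$. At each time $dL$, $0\le d\le D$, the potentials can be rounded so that, with probability at least $1-1/\tau$, no spike changes. The potential of neuron $j$ is replaced by a representative of its interval in a partition of $\mathbb R$ into $\tau^{O(1)}$ intervals. This partition depends only on $j$, on $d$, and on the rounded states of neurons $1,\dots,j-1$ at that time.*

*Proof Sketch.* (Formal proof in Appendix D) Group together potentials whose expected first spike times are close.

We work with this rounded network, whose arithmetic inside each frame is still exact. The next definition says when a neuron serves as a memory pathway for a position.

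**Definition 3** *Followed Position.* Fix a frame and the rounded states of neurons $1,\dots,j-1$ at its start. Let $Q$ be their rounded states at its end. Let $C(v)$ be the rounded end state of neuron $j$ when it starts from potential $v$. Neuron $j$ *follows* $p$ if, for some $v$,

$$\mathbb E\operatorname{Var}\big(\xi_p-\zeta\mid Q,C(v)\big)<\sigma .$$

The potential $v$ may depend on $p$ in any way, so nothing is assumed about how the network encodes positions.

**Lemma 4** *Under (4), for every frame and every starting state of the earlier neurons, neuron $j$ follows at most $7n/R^2$ positions.*

*Proof Sketch.* (Formal proof in Appendix D) Between spikes, an LIF neuron is a linear filter that treats all positions alike. To pick up $x_p$ and $y_{k(p)}$, it must therefore fire near the times at which the target fires. It cannot fire rapidly, because rapid firing merges trajectories. Its first spike thus adds about $e^{t/\tau_j}$ to its level, where the target adds $e^{t/\tau}$. The earlier neurons cannot remember the shifts of most cells, so they cannot correct the difference. The two exponentials must then order certain pairs of position and shift in the same way, and this forces $\tau_j\approx\tau$.

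## 4 Consequences for SNN Architecture Design

**Which Parameter to Vary** In the normalization (1), the resting potential is a bias, and the resistance and threshold rescale the weights. Once weights and biases are free, the time constant is the only one of these parameters whose variation adds anything. The optimized networks of She et al. (2022, Table 1) vary the resting potential and share one time constant. Corollary 1 gives a reason to vary the time constant too.

**Skip-layer Connections and Recurrence** Theorem 1 allows all skip-layer connections, so they cannot cheaply replace a missing time constant. By Theorem 2, recurrent connections can.

**Refractory Period** The proof uses the fact that the sweep value which triggers a spike also determines the new level. A refractory period of one full tick breaks this link, since the new level is then $S(t+1)+E'(t+1)$. This difference matters. Take any finite $\tau'$, and put $\gamma=\tau/\tau'$ and $\kappa=4^{-\gamma}$. Replace each probe of height $uE(t)$ in Appendix A by

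$$S(t)=\kappa u^\gamma E'(t),\qquad S(t+1)=\kappa(1+u)^\gamma E'(t)-E'(t+1)<0 .$$

With these currents and a matching initial level, a refractory neuron keeps level $\kappa\ell^\gamma$ while the target has level $\ell$, and the two fire together. Our lower bound concerns neurons that recover before the next input arrives. We make no claim about subtractive reset or synapses with their own dynamics.

## 5 Conclusion

In a feedforward network of hard-reset LIF neurons, each membrane time constant is a separate computational resource. Replacing one costs a number of neurons exponential in its bit length, even if the replacement may be imprecise, late and usually wrong. This gives a rigorous form to the heterogeneity principle of She et al. (2022). The best exponent in Theorem 1, and the cost on natural input distributions, remain open.

## A SNN Dynamics

**Proof of Lemma 1.** (i) By (1) and (2),

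$$E'(t)\big(\tilde V(t)-1\big)=S(t)-\ell(t-1/m).\tag{5}$$

The claims follow by setting $V(t)=0$ or $V(t)=\tilde V(t)$ in (2).

(ii) Let $\bar S(t)=\max_{t_0<s\le t}S(s)$. Then $T_1(\ell)=\min\{t:\bar S(t)\ge\ell\}$ is nondecreasing. Levels never decrease, and after each step the level exceeds the sweep. Hence $S(s)=\bar S(s)$ at every spike time $s>t_0$. The next spike is therefore at

$$F(s)=\min\{t:\bar S(t)\ge\bar S(s)+E'(s)\},$$

which is nondecreasing in $s$. We put $F(\infty)=\infty$.

(iii) A spike raises the level by at least $E'(t_0)$. So $T_1(\ell')\le T_2(\ell)$ for all $\ell,\ell'$ in the interval, and applying $F$ gives $T_k(\ell')\le T_{k+1}(\ell)$. Thus $T_k(\ell)$ is nondecreasing in the lexicographic order of $(k,\ell)$. Write $s_a=T_{k_a}(\ell_a)$. Since $s_1<\dots<s_r<T_{k_1+1}(\ell_1)$, we get

$$(k_1,\ell_1)<\dots<(k_r,\ell_r)<(k_1+1,\ell_1).$$

As $\ell_r\ge\ell_1$, this forces $k_r=k_1$, and both claims follow. ∎

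**Proof of Lemma 2.** Measure time from the start of the frame. Any sweep with $S(0)=0$ is produced by the currents

$$I(t)=1-e^{-1/\tau}+\frac{S(t)-S(t-1)}{E(t)}.\tag{6}$$

Our sweep is zero except at isolated ticks, called *probes*. Its value at a probe is the *height* of the probe. A probe at tick $t$ affects only the currents of ticks $t$ and $t+1$. Note that $0.99\le E(t)\le1.01$ for $|t|\le441n$.

Position $p$ is stored as an initial level in $[a_p,a_p+4\tau^{-3}]$, where $a_p=E(2p-2n-2)$. The target starts at potential zero, and the initial tick delivers the current $1-a_{p_0}$. Define

$$H_p=E(2p-2n-1),\qquad z_k=2+\frac{k-5n}{2\tau}\quad(1\le k\le100n).$$

*Round 1* is the interval $(0,40n]$. For $p=(c-1)h+i$ with $1\le i\le h$, and for $x\in\{0,1\}$, put

$$t(p,x)=40h(c-1)+\theta_c+4i+2x .$$

Let $k(p,x)$ be the least $k$ with $z_k\ge H_p+E(t(p,x))$. The right side lies in $[2-2n/\tau,\,2+41n/\tau]$. It increases by at least $2/\tau$ between lexicographically consecutive pairs $(p,x)$. So $k(p,x)$ exists and is strictly increasing. Set $k(p)=k(p,1)$.

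For each $p$, place a probe at $t(p,x_p)$ with height $z_{k(p,x_p)}-E(t(p,x_p))$. This height lies in $[H_p,H_p+\frac1{2\tau})$. A target storing $p$ fires at probe $p$ and moves to level $z_{k(p,x_p)}$, above all heights of this round. This spike is within $40h$ of $40p$.

*Round 2* is the interval $(40n,440n+3]$. For each $k$, place a probe at $40n+4k+2y_k$ with height $z_k+\frac1{4\tau}$. The target fires at probe $k(p,x_p)$. Its new level, above all heights of this round, is $A(p,x_p,y_{k(p,x_p)})$, where

$$A(p,x,y)=z_{k(p,x)}+\tfrac1{4\tau}+E\big(40n+4k(p,x)+2y\big).$$

These $4n$ numbers depend only on $\theta$. They increase lexicographically, with gaps of at least $2/\tau$.

*Round 3* has a probe at $L-2n-2+2p'$ for each position $p'$, with height

$$\tfrac1\tau+\max\{A(p,x,y):\langle p+xy-\zeta\rangle\le p'\}\le4 .$$

This round depends only on $\theta$ and $\zeta$. Since $\langle p+xy-\zeta\rangle$ is lexicographically nondecreasing, the target fires once, at $p'=\langle p+\xi_p-\zeta\rangle$. Moving the time origin to $L$ divides the level by $E(L)\ge\tau^3$, so the target now stores $p'$. This proves (3).

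The move $\xi_p-\zeta$ equals $1$ and $-1$ with probability $3/16$ each. The walk (3) therefore preserves the uniform distribution.

It remains to encode the currents. At every tick the sweep differs from the previous level by at least $\frac1{4\tau}$, so (5) gives

$$|\tilde V(t)-1|\ge\tau^{-4}/5.\tag{7}$$

The currents (6) are bounded. Round each to accuracy $\tau^{-6}$ and send it in two's complement on $O(\log\tau)$ lines, whose weights are signed powers of two. The resulting error in the potential is at most $\tau^{-6}/(1-e^{-1/\tau})\le2\tau^{-5}$. By (7), no spike changes. ∎

## B Proof of Theorem 1

By Lemma 3, it suffices to treat the rounded network. Let $Z_d^j$ be the rounded state of neurons $1,\dots,j$ at time $dL$. Because the network is feedforward, $Z_{d+1}^j$ is a function of $Z_d^j$ and the variables of frame $d$. Put

$$\Pi_d^j=(Z_0^j,\dots,Z_d^j),\qquad \mu_d^j(p)=\Pr(p_d=p\mid\Pi_d^j).$$

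Let $W_d^j$ be the set of positions followed by neuron $j$ in frame $d$. It is determined by $Z_d^{j-1}$, and $|W_d^j|\le7n/R^2$ by Lemma 4.

Fix $j$. We build two copies of the process that share the states $Z_d^j$. First draw $Z_0^j$, and draw $p_0,p_0'$ independently given it. In each frame, draw $Z_{d+1}^j$ from its law given $Z_d^j$. Then draw two independent sets of frame variables, each conditioned on producing this transition. The coupling has two properties.

- Given the past of both copies, each set of frame variables has the original law.
- Given $\Pi_d^j$, the positions $p_d,p_d'$ are independent with law $\mu_d^j$. Indeed, prescribing $\Pi_d^j$ imposes a separate condition on each frame and on the initial tick.

Let $\Delta_d=p_d-p_d'$. Let $G$ be the difference of the two moves before $\langle\cdot\rangle$ is applied. Given the past, $G$ has mean zero, so $\mathbb E|\Delta_d+G|\ge|\Delta_d|$. If moreover $p_d=p_d'=p\notin W_d^j$, then $|G|\le2$ and Definition 3 give

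$$\mathbb E|G|\ge\tfrac12\,\mathbb EG^2=\mathbb E\operatorname{Var}(\xi_p-\zeta\mid Z_{d+1}^j)\ge\sigma,$$

again conditionally on the past. The map $\langle\cdot\rangle$ moves each copy by at most one, and does so with probability at most $2/n$. Hence

$$\mathbb E|\Delta_{d+1}|\ge\mathbb E|\Delta_d|+\sigma\,\mathbb E\sum_{p\notin W_d^j}\mu_d^j(p)^2-\frac4n .$$

Sum over $d<D=n^2$ and use $|\Delta_D|\le n$. With a bar denoting the average over $d$,

$$\overline{\mathbb E}\sum_{p\notin W_d^j}\mu_d^j(p)^2\le\frac5{\sigma n}.$$

Let $A_d$ be a set of at most $an$ positions, determined by $\Pi_d^j$ and the input after $dL$. That input is independent of $(\Pi_d^j,p_d)$. The Cauchy–Schwarz inequality therefore gives

$$\overline{\Pr}(p_d\in A_d)\le\overline{\Pr}(p_d\in W_d^j)+\sqrt{5a/\sigma}.\tag{8}$$

The set $W_d^1$ is deterministic, so $\Pr(p_d\in W_d^1)\le7/R^2$. Apply (8) with $A_d=W_d^{j+1}$ for $j=1,\dots,N-1$:

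$$\overline{\Pr}(p_d\in W_d^N)\le\frac7{R^2}+\frac NR\sqrt{35/\sigma}=o(1).$$

The estimate $\hat t_d$ is determined by $Z_d^N$ and the later input. By Lemma 2, it can be accurate only if $p_d$ lies in

$$A_d=\{p:|\hat t_d-dL-40p|\le\alpha\tau+40h\}.$$

This set has at most $(O(\alpha)+o(1))\,n$ elements. Inequality (8) with $j=N$ proves the theorem. ∎

## C Proof of Theorem 2

A neuron that starts at zero and receives only currents in $\{0,1,2\}$ has potential zero after every step, whatever its time constant. For spike indicators $s,s'$, the currents $1-s(t)$, $s(t)+s'(t)$ and $s(t-1)$ thus implement NOT, OR and a delay.

The potential of the target is bounded. Hence $O(\log^2\tau)$ gates can apply (1), including the reset, to an $O(\log\tau)$-bit register with error at most $\tau^{-6}$ per tick. The accumulated error is $O(\tau^{-5})$, so by (7) the spikes are exact. Feeding the register back with one tick of delay gives the recurrent network.

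For the feedforward network, let $T=DL+1$. Delay lines hold the last $T$ inputs, with zeros before the start. A chain of $T$ copies of the circuit recomputes the register from zero at every tick. This takes $O(T\log^2\tau)=O(\tau^3\log^3\tau)$ neurons. ∎

## D Memory Pathways in SNN

**Proof of Lemma 3.** Let $\eta=1/(\tau N(D+1))$. Fix $d$ and the rounded states of neurons $1,\dots,j-1$. Start neuron $j$ from potential $v$, and continue on random input without further rounding. Let $f(v)$ be the number of steps until its first spike, or $mDL+1$ if it has none by time $DL$.

For every input, $f$ is integer-valued and nonincreasing. Therefore

$$\Pr\big(f(v)\ne f(v')\big)\le|\mathbb Ef(v)-\mathbb Ef(v')| .$$

Partition $\mathbb R$ by the value of $\lfloor\mathbb Ef(v)/\eta\rfloor$. This gives $\tau^{O(1)}$ intervals, and we choose a representative in each.

Under the same currents, trajectories with the same first spike have the same spike train. The state at $dL$ is independent of later input. By induction on $j$ and a union bound, rounding at time $dL$ changes the subsequent spikes with probability at most $N\eta$. Introducing the $D+1$ roundings in chronological order gives a total of at most $1/\tau$. ∎

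**Proof of Lemma 4.** Measure time from the start of the frame, and let $W$ be the set of followed positions. For each $p\in W$, fix a potential as in Definition 3. Call the trajectory of neuron $j$ from this potential *run $p$*, and let $C_p$ be its rounded end state. All runs receive the same currents. Below, $\tau'=\tau_j$, and $E'$, $S$ and all levels refer to neuron $j$.

Let $\hat\xi_p$ be the bit nearest to $\zeta+\mathbb E[\xi_p-\zeta\mid Q,C_p]$. It is a function of $(\zeta,Q,C_p)$, and Chebyshev's inequality gives

$$\Pr(\hat\xi_p\ne\xi_p)\le4\sigma.\tag{9}$$

We use two tools.

*Counting.* Fix the input on an interval $(t,t']$ of the frame. Over all states at time $t$, the spike trains of neurons $1,\dots,j-1$ on $[t,t']$ take at most $(2mL+2)^N=\tau^{O(N)}$ values. Indeed, given the earlier spike trains, that of a neuron is determined by its indicator at $t$ and its first spike after $t$. Also, $Q$ takes $\tau^{O(N)}$ values.

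*Hiding.* Let $X_1,\dots,X_r,Y$ be independent. Let a *message* $M=M(X,Y)$ take at most $e^s$ values for each value of $Y$. Let $\delta_i$ be the total variation distance between the law of $(X_i,(M,Y))$ and the product of its two marginals. Pinsker's inequality and independence give, in terms of mutual information,

$$\sum_i\delta_i^2\le\sum_i\mathrm I(X_i;M\mid Y)\le\mathrm I(X;M\mid Y)\le s.\tag{10}$$

Suppose $X_i$ is a fair bit and $\mathcal E$ is an event determined by $(M,Y)$. Suppose that on $\mathcal E$ we have $\xi_p=X_i$ and $\hat\xi_p$ is determined by $(M,Y)$. Under the product law, such a guess is wrong on half of $\mathcal E$. Hence

$$\Pr(\mathcal E)\le2\Pr(\hat\xi_p\ne\xi_p)+2\delta_i.\tag{11}$$

**Step 1: Most runs fire when the target does.** Condition on $\theta$, and put $B=R^3$. The bit $x_p$ affects only the four ticks starting at $t(p,0)$. The bit $y_k$ affects only the four ticks starting at $40n+4k$. Join these slots into *segments* of $B$ consecutive slots, staying within a cell in round 1. There are $101n/B$ segments, each of length $4B$. Let $J_1(p)$ and $J_2(p)$ be the segments of $x_p$ and $y_{k(p)}$.

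For a segment $J$, let $X$ be its bits and $Y$ all other variables. The message consists of:

1. $Q$, and the spikes of the earlier neurons from the end of $J$ to the end of the frame;
2. the set of runs that are silent in $J$;
3. the states $C_p$ of these runs.

Item 1 takes $\tau^{O(N)}$ values. The levels at the start of $J$ are fixed by $Y$, so item 2 is determined by comparing $\max_JS$ with at most $n$ fixed numbers.

At the end of $J$, the potential of a silent run is a number fixed by $Y$ plus a number common to all silent runs. Given item 1, $C_p$ is a step function of this potential with $\tau^{O(1)}$ pieces. There is one piece for each possible next spike time, and the interval with no further spike is subdivided by the rounding. So item 3 is determined by comparing the common number with $\tau^{O(1)}$ fixed numbers. Altogether $s=O(N\log\tau)=o(R)$.

Summing (10) over segments gives a total of $o(n/R^2)$ for every $\theta$. Distinct positions use distinct bits. Thus, for all but $o(n/R^2)$ positions, the distances $\delta$ of both $x_p$ and $y_{k(p)}$ have mean at most $\sigma$ over $\theta$. For such $p\in W$, average (11) over $\theta$ and use (9). Each of the events

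$$\{\text{run }p\text{ silent in }J_1(p),\ y_{k(p)}=1\},\qquad\{\text{run }p\text{ silent in }J_2(p),\ x_p=1\}$$

then has probability at most $10\sigma$. Silence in $J_1(p)$ does not depend on $y$, so

$$\Pr(\text{run }p\text{ silent in }J_1(p))\le20\sigma,\qquad\Pr(\text{run }p\text{ silent in }J_2(p),\ x_p=1)\le10\sigma.\tag{12}$$

**Step 2: Most runs do not fire rapidly.** Put $U=40hR^3=40n/R^3$. A *close pair* is two consecutive spikes of a run at most $U$ apart. A run is *active* if it fires in round 1. It is *hurried* if it is active and has a close pair entirely in round 1 or entirely after round 1.

Let $F$ be the map of Lemma 1(ii) for $t_0=0$, and let $t<t'$ be a close pair. Then every run that has fired by time $t$ fires in $(t,t']$. Indeed, its last spike $s\le t$ satisfies $t<F(s)\le F(t)=t'$. Since runs that fire together coincide afterwards, all these runs merge into at most $mU$ trajectories.

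Condition on $\theta$ again. Take $X=y$ and $Y=(x,\zeta)$. The message consists of $Q$ and two further parts.

First, consider the runs with a close pair in round 1. Apply the observation to such a pair with the latest starting time. These runs fall into at most $mU$ merged classes, all determined by $Y$. The message lists the rounded end state of each class.

Second, the message says whether some active run has a close pair after round 1. If so, it names one such pair $t<t'$, and every active run fires in $(t,t']$. Let $s_p$ be the last spike of active run $p$ in round 1, which is fixed by $Y$. Since $s_{p'}\le40n<F(s_p)$ for all active $p,p'$, the list of times $F^k(s_p)$, $0\le k\le mL$, is nondecreasing when ordered lexicographically by $(k,s_p)$. The entries equal to a given step therefore form an interval of the list. For each step in $(t,t']$, the message gives this interval and the rounded end state of the runs that fire at that step. This determines $C_p$ for all active runs.

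Here $s=O((mU+N)\log\tau)=o(n/R^2)$. Let $\mathcal E$ be the event that $x_p=1$ and run $p$ is covered by one of the two parts. It is determined by $(M,Y)$, and every hurried run is covered. As in Step 1, all but $o(n/R^2)$ positions $p\in W$ satisfy

$$\Pr(\text{run }p\text{ hurried},\ x_p=1)\le10\sigma.\tag{13}$$

Call $p\in W$ *regular* if it satisfies (12) and (13).

**Step 3: Most shifts are forgotten.** We no longer condition on $\theta$. Divide the cells into groups of $R^3$ consecutive cells. Cell $c$ occupies the times $(40h(c-1),40hc]$, so a group occupies a *window* $(t_0-U,t_0]$ of round 1.

Fix a group. For each of its cells, let $X_c=(\theta_c,(x_p)_{p\in c})$, and let $Y$ be all remaining variables. Up to the end of round 2, the input outside the window is fixed by $Y$. So is the level $\varphi_p$ of run $p$ at the start of the window. Define

$$\Lambda=\{\varphi_p+E'(t):p\in W,\ t\text{ a tick of the window}\}.$$

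The message has two items, both restricted to the times from $t_0$ to the end of round 2. The first is the spikes of the earlier neurons. The second is the spikes of neuron $j$ when started at time $t_0$ from each level in $\Lambda$.

The first item fixes the currents, and hence $S(t)-S(t_0)$, on this interval. The second is then determined by comparing $S(t_0)$ with $\tau^{O(1)}$ fixed numbers. Thus $s=o(R)$. By (10), all but $o(R)$ of the $R^3$ cells have $\delta_c\le\sigma$. Call these cells *hidden*. Over all groups, the other cells contain $o(n/R^2)$ positions.

It now suffices to prove that a hidden cell contains at most $6h/R^2$ regular positions. Suppose that a hidden cell $c$ contains more.

**Step 4: Levels with known spike times.** Split the cell into stretches of $K=R^5$ positions. The stretches with at most $3B$ regular positions account for at most $3h/R^2$ of them. Choose two regular positions from the first of the remaining stretches and two from the last. In this way we obtain regular positions $q_a=(c-1)h+i_a$, $1\le a\le4$, with

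$$3B\le i_2-i_1\le K,\qquad 3B\le i_4-i_3\le K,\qquad i_3-i_2\ge h/R^2.$$

Call an outcome of the frame *good* if, for each $a$, we have $x_{q_a}=1$ and run $q_a$ fires in $J_1(q_a)$, fires in $J_2(q_a)$, and is not hurried. By (12) and (13),

$$\Pr(\text{good})\ge\tfrac1{16}-160\sigma .$$

With $(M,Y)$ as in Step 3, let $\Theta(M,Y)$ be the set of values of $\theta_c$ that occur in good outcomes with this $(M,Y)$. Consider the event that all four $x_{q_a}$ equal 1 and $\theta_c\in\Theta(M,Y)$. It contains every good outcome. Under the product law, its probability is $\mathbb E|\Theta|/(16\cdot32h)$. Since the cell is hidden,

$$\mathbb E|\Theta|\ge(1-16\cdot161\sigma)\,32h>0.99\cdot32h .$$

Fix $(M,Y)$ for which $\Theta$ misses at most $0.32h$ of the $32h$ shifts. Put

$$o=40h(c-1),\qquad u=o+4i_2-4B,\qquad u'=o+4i_4-4B.$$

From here on, $\theta$ denotes a value of $\theta_c$. Define two levels in $\Lambda$:

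$$P(\theta)=\varphi_{q_2}+E'(u+\theta),\qquad P'(\theta)=\varphi_{q_4}+E'(u'+\theta).$$

Let $\theta\in\Theta$, and take a corresponding good outcome. Run $q_a$ is not hurried, so it fires exactly once in the window. This happens at a time $s_a$ with $|s_a-(o+\theta+4i_a)|<4B$. Hence

$$s_1<u+\theta<s_2<s_3<u'+\theta<s_4 .$$

Its level at $t_0$ is $\ell_a=S(s_a)+E'(s_a)$. Lemma 1(i) gives $\varphi_{q_a}\le S(s_a)$. It also gives $S(s_a)<\varphi_{q_{a+1}}$ for $a<4$, because the next run has not yet fired, and $S(s_4)<\ell_1$, because run $q_1$ does not fire again. Consequently

$$\varphi_{q_4}<\ell_1<P(\theta)\le\ell_2<\ell_3<P'(\theta)\le\ell_4<\ell_1+E'(t_0).\tag{14}$$

In particular, for all $\theta\in\Theta$, both $P(\theta)$ and $P'(\theta)$ lie in the single interval $(\varphi_{q_4},\varphi_{q_4}+E'(t_0)]$.

Now consider round 2. Let $\rho(z)=60n+8\tau(z-2)$, so that $\rho(z_k)=40n+4k$. Run $q_a$ fires at a time $r_a\in J_2(q_a)$, and thus

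$$\big|r_a-\rho\big(H_{q_a}+E(o+\theta+4i_a)\big)\big|\le5B .$$

Increasing the position by one increases the $\rho$ term by between 40 and 56. So $r_1<r_2<r_3<r_4=r_1+O(h)$, and both $r_2-r_1$ and $r_4-r_3$ are $O(K)$. Run $q_1$ is silent in $(r_1,r_1+U]$, and $h=o(U)$. By (14) and Lemma 1(iii), there is one $k$ with $r_a=T_k(\ell_a)$ for all $a$. Monotonicity now gives

$$T_k(P(\theta))\in[r_1,r_2],\qquad T_k(P'(\theta))\in[r_3,r_4],\qquad T_{k+1}(P(\theta))>r_1+U .$$

Write $H=H_{q_2}$ and $H'=H_{q_4}$. We have proved the following for every $\theta\in\Theta$:

> $(*)$ The trajectory from $P(\theta)$ fires in round 2 at time $\rho(H+E(u+\theta))+O(K)$, and has no further spike in round 2 within the next $U/2$ ticks. The trajectory from $P'(\theta)$ fires in round 2 at time $\rho(H'+E(u'+\theta))+O(K)$.

These spike trains are part of the fixed message. So $(*)$ holds for all $\theta\in\Theta$ simultaneously, under the currents of any one outcome with our $(M,Y)$. Fix such an outcome.

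**Step 5: The time constants must agree.** For $t$ in the window, define $g(t)$ by

$$E(t+g(t))-E(t)=H'-H,\qquad\text{that is,}\qquad g(t)=\tau\ln\Big(1+\frac{H'-H}{E(t)}\Big).\tag{15}$$

Then $h/R^2\le g\le2h$ and $-\frac12\le g'\le0$. For a large absolute integer constant $C_1$, set

$$\theta^\pm=\lfloor\theta+u'-u+g(u'+\theta)\rfloor\pm C_1K .$$

Both values lie in $[\theta,\theta+7h]$, and each map $\theta\mapsto\theta^\pm$ is at most two-to-one. Requiring $\theta,\theta^-,\theta^+\in\Theta$ therefore excludes at most $5\cdot0.32h$ integers $\theta\in[0,20h)$. Choose $\theta\in[0,4h)$ and $\theta_*\in[16h,20h)$ that both meet this requirement.

Consider the six levels

$$P(\theta^-),\quad P'(\theta),\quad P(\theta^+),\quad P(\theta_*^-),\quad P'(\theta_*),\quad P(\theta_*^+).$$

The function $t\mapsto\rho(H+E(t))$ has slope between 8 and 9 on the window. By (15) and $(*)$, for large $C_1$, the six trajectories fire at strictly increasing times within an interval of length $O(h)$. The first has no further spike in that interval. The levels lie in an interval of length $E'(t_0)$, and $P(\theta^-)\le P(\theta_*^+)$. By Lemma 1(iii), the six levels are strictly increasing. In particular $P$ is not constant, so $\tau'<\infty$.

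Let $t=u'+\theta$ and $t_*=u'+\theta_*$. Apply the intermediate value theorem to $P(\theta^-)<P'(\theta)<P(\theta^+)$, and likewise at $\theta_*$. We obtain positive numbers $w=g(t)+O(K)$ and $w_*=g(t_*)+O(K)$ with

$$E'(t+w)-E'(t)=\varphi_{q_4}-\varphi_{q_2}=E'(t_*+w_*)-E'(t_*).\tag{16}$$

Define

$$\psi(\lambda)=\ln\int_{t_*}^{t_*+w_*}e^{\lambda s}\,ds-\ln\int_t^{t+w}e^{\lambda s}\,ds .$$

By (16), $\psi(1/\tau')=0$. At $\lambda=1/\tau$, the two integrals would be equal by (15) if $w,w_*$ were replaced by $g(t),g(t_*)$. This replacement changes each integral by a factor $1+O(KR^2/h)$, so $\psi(1/\tau)=O(KR^2/h)$.

The derivative $\psi'(\lambda)$ is a weighted mean of $s$ over $[t_*,t_*+w_*]$ minus a weighted mean over $[t,t+w]$. Hence $\psi'(\lambda)\ge t_*-t-w\ge9h$ for every $\lambda$. It follows that

$$\Big|\frac\tau{\tau'}-1\Big|=O\Big(\frac{\tau KR^2}{h^2}\Big)=O(R^{20+5+2-28})=O(\tau^{-1/20}),$$

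which contradicts (4).

So every hidden cell has at most $6h/R^2$ regular positions. Adding the exceptions from Steps 1–3 gives $|W|\le6n/R^2+o(n/R^2)\le7n/R^2$. ∎
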